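# Spurious hubs and the spectral norm convergence rate of high-dimensional Bayesian DAG models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian directed acyclic graph (DAG) models regularize a large inverse covariance matrix through sparsity of its Cholesky factor. For hierarchical DAG-Wishart priors, spectral norm convergence rates are known when every edge is strong enough for the graph to be recovered. We determine what happens without this beta-min condition. Consider well-conditioned models in which every vertex has at most $d$ parents and $d$ children. When $p$ is large, the worst-case rate of the posterior is $d^{\Theta(\log d)}\sqrt{\log p/n}$, whereas the minimax rate is $d\sqrt{\log p/n}$. Hence no sample size of the form $\mathrm{poly}(d)\log p$ guarantees consistency, even for condition numbers arbitrarily close to one. The cause is that the posterior creates a hub with $d^{\Theta(\log d)}$ false children. Restricting the prior to graphs obeying the true degree bound makes matters worse: the posterior can then be inconsistent for fixed $d$. We restore the minimax rate by pruning each posterior draw with a linear program which does not use $d$.

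## 1. Introduction

Many multivariate procedures, such as principal component analysis, discriminant analysis and portfolio selection, need an estimate of a covariance matrix $\Sigma$, or of $\Omega=\Sigma^{-1}$, which is accurate in every direction. The appropriate loss is then the spectral norm. When the number of variables $p$ exceeds the sample size $n$, such accuracy is only possible under structural assumptions.

This paper concerns Gaussian DAG models with a known ordering. Here $\Omega=LD^{-1}L^T$, with $L$ unit lower triangular and $D$ diagonal, and the nonzero entries of $L$ form a sparse DAG. Penalized likelihood estimators for these models are developed in [11, 12, 18]. On the Bayesian side, Ben-David et al. [3] introduced the conjugate DAG-Wishart priors. Cao, Khare and Ghosh [6] combined them with an Erdős–Rényi prior on the graph. They established graph selection consistency, and stated the spectral norm rate $d^2\sqrt{\log p/n}$, where $d$ measures sparsity. Lee, Lee and Lin [15] obtained faster rates under weaker conditions for a related prior.

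Both spectral norm results first show that the posterior finds the true graph. They therefore need a *beta-min condition*, which requires every nonzero entry of $L$ to be above the noise level. Such a condition is unavoidable for selection, and it persists in recent work on that problem [17]. For estimation it looks artificial. Undetectable edges contribute only $O(d\sqrt{\log p/n})$ to $\Omega$, and the posterior estimates each column of $L$ at the usual regression rate with no beta-min condition [7, 15]. One would expect the posterior for $\Omega$ to converge at the rate $\mathrm{poly}(d)\sqrt{\log p/n}$ whether or not it finds the graph.

We show that this is false, and we identify the correct rate. The factor multiplying $\sqrt{\log p/n}$ is at most $d^{C\log d}$ (Theorem 4.1), and can be as large as $d^{c\log d}$ (Theorem 4.2). For $p=n^2$, uniform consistency is lost at degree $\exp\{\Theta(\sqrt{\log n})\}$, although consistent estimation is possible up to degree nearly $\sqrt n$. The error comes from one vertex which the posterior, with probability tending to one, makes a parent of a superpolynomial number of vertices.

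The obvious remedy is to forbid hubs in the prior. We show that this can destroy consistency even for fixed $d$, where the unrestricted posterior is rate optimal (Theorem 6.1). Removing the hubs *after* sampling does work, and attains the minimax rate adaptively (Theorem 4.3).

Section 2 collects background material, and Section 3 specifies the hierarchical model. The main results are stated in Section 4 and proved in Section 5. Section 6 treats degree-restricted priors, and Section 7 compares the results with earlier work.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix $M$ and $i,j\notin A$, let $M_{ij|A}=M_{ij}-M_{iA}M_{AA}^{-1}M_{Aj}$ and $M_{j|A}=M_{jj|A}$.

### 2.1. Gaussian DAG models

As in [6], a DAG $\mathscr D$ has vertices $1,\dots,p$, and edges point from larger to smaller labels. The parent set of $j$ is $pa_j=pa_j(\mathscr D)$. The model of $\mathscr D$ consists of the laws $N_p(0,\Omega^{-1})$ with $\Omega=LD^{-1}L^T$ and $L_{vj}=0$ for $v\notin pa_j\cup\{j\}$. Equivalently,
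$$X=BX+Z,\qquad B=I-L^T,\qquad Z\sim N_p(0,D).$$
The *moral graph* joins two vertices if they are adjacent in $\mathscr D$ or have a common child. It contains the off-diagonal support of $\Omega$.

### 2.2. DAG-Wishart distribution

Let $U$ be positive definite and $a>0$. The DAG-Wishart distribution [3] with scale $U$ and shapes $\alpha_j=|pa_j|+a+2$ has density proportional to
$$\exp\{-\tfrac12\operatorname{tr}(LD^{-1}L^TU)\}\prod_jD_{jj}^{-\alpha_j/2}.$$
Given observations $Y=(Y_1,\dots,Y_n)$, put $S=n^{-1}\sum_iY_iY_i^T$ and $\tilde S=S+U/n$. For fixed $j$ and $A\subseteq\{j+1,\dots,p\}$, let $\hat b^A=\tilde S_{AA}^{-1}\tilde S_{Aj}$, extended by zero outside $A$.

Given $Y$ and $\mathscr D$, the columns of $(D,L)$ are independent. With $A=pa_j$,
$$D_{jj}^{-1}\sim\mathrm{Gamma}\Big(\frac{n+a}2,\ \text{rate }\frac{n\tilde S_{j|A}}2\Big),\qquad L_{Aj}\mid D_{jj}\sim N\big(-\hat b^A,\ D_{jj}(n\tilde S_{AA})^{-1}\big).\tag{2.1}$$
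The marginal likelihood of $\mathscr D$ is $\prod_jf_j(pa_j)$, where
$$f_j(A)=\frac{\Gamma((n+a)/2)}{\pi^{n/2}\Gamma(a/2)}\Big(\frac{\det U_{AA}}{\det (n\tilde S_{AA})}\Big)^{1/2}\frac{U_{j|A}^{a/2}}{(n\tilde S_{j|A})^{(n+a)/2}}.\tag{2.2}$$
The prior is proper. Hence $f_j(A)$ is a probability density in the $n$ observations of variable $j$, for any values of the variables with larger labels.

## 3. Model specification

We study the hierarchical model
$$Y_i\mid D,L,\mathscr D\overset{iid}\sim N_p\big(0,(LD^{-1}L^T)^{-1}\big),\qquad (D,L)\mid\mathscr D\sim\text{DAG-Wishart},\qquad\mathscr D\sim\pi.$$
Its posterior is denoted by $\Pi(\cdot\mid Y)$, so that $\Pi(\mathscr D\mid Y)\propto\pi(\mathscr D)\prod_jf_j(pa_j)$. In [6], $\pi$ includes each edge independently with probability $q$. We allow a larger class of priors, described in Assumption 2.

## 4. Posterior convergence rates: main results

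The data are generated from $N_p(0,\Sigma)$, where $\Sigma^{-1}=\Omega_0=L_0D_0^{-1}L_0^T$ has DAG $\mathscr D_0$. Their law is $\bar P$. The quantities $p$, $d\ge2$, $\pi$ and $\Omega_0$ may all vary with $n$. Fix $\epsilon\in(0,1)$.

**Assumption 1.** $\Omega_0$ belongs to the class $\mathcal U(d)$ of matrices with eigenvalues in $[\epsilon,1/\epsilon]$ whose DAG has at most $d$ parents and $d$ children at every vertex.

These are conditions (A1), (A2) and (A4) of [15]. Their beta-min condition (A3) is omitted.

**Assumption 2.** There are $\kappa=\kappa_n\ge C_0\log p$ and a constant $K\ge1$ such that adding any one edge to any DAG multiplies its prior probability by a factor in $[e^{-K\kappa},e^{-\kappa}]$.

The Erdős–Rényi prior satisfies this with $K=1$ and $\kappa=\log\{(1-q)/q\}$. The assumption is modeled on the complexity priors of [7], and it allows dependent edges.

**Assumption 3.** $p\ge n$ and $d\tau\to0$, where $\tau=\sqrt{\kappa/n}$.

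The number $\tau$ is the size at which a coefficient pays for its edge. For the usual choice $\kappa\asymp\log p$, the assumption says that the minimax rate tends to zero.

**Assumption 4.** The number $a$ is fixed, and the eigenvalues of $U$ lie in a fixed interval $[\delta_1,\delta_2]\subset(0,\infty)$.

This covers the choice $U=I$, $\alpha_j=|pa_j|+10$ used in the experiments of [6].

Throughout, $c$, $C$ and their indexed versions other than $C_0$ are positive constants depending only on $\epsilon,K,a,\delta_1,\delta_2$. The constant $C_0$ is chosen last, sufficiently large in terms of them.

**Theorem 4.1 (Upper bound).** *Under Assumptions 1–4,*
$$\Pi\Big(\|\Omega-\Omega_0\|\le d^{C\log d}\tau\ \text{ and no vertex has more than }d^{C\log d}\text{ children}\ \Big|\ Y\Big)\xrightarrow{\bar P}1.$$

The next theorem is our main result. It shows that the quasi-polynomial factor is really present.

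**Theorem 4.2 (Matching lower bound).** *There are constants $c$ and $d_0$ with the following property. Let Assumptions 2–4 hold with $d\ge d_0$, and put $N_*=\min\{d^{c\log d},p/d\}$. Then there are $\Omega_0\in\mathcal U(d)$ and a vertex $v_*$ such that*
$$\Pi\Big(\|\Omega-\Omega_0\|\ge c\sqrt{N_*}\,\tau\ \text{ and }v_*\text{ has at least }N_*\text{ false children}\ \Big|\ Y\Big)\xrightarrow{\bar P}1.$$
*With $\bar P$-probability tending to one, the posterior mean of $\Omega$ obeys the same lower bound, and the posterior mode of $\mathscr D$ has the same false children.*

**Corollary 4.1 (Threshold for consistency).** *Let Assumptions 2–4 hold with $p\ge n^2$ and $\kappa\le\sqrt n$. If $\log d\le c\sqrt{\log n}$, the posterior is consistent in spectral norm, uniformly over $\mathcal U(d)$. If $\log d\ge C\sqrt{\log n}$, there are $\Omega_0\in\mathcal U(d)$ for which $\|\Omega-\Omega_0\|\to\infty$ in posterior probability.*

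Indeed, $d^{C\log d}\tau\le n^{-1/8}$ in the first case. In the second case $N_*\ge n$, so that $\sqrt{N_*}\,\tau\ge\sqrt\kappa$.

We next describe the repair. Given a posterior draw $(D,L)$, solve the following linear program in $k$ and $(x_{vj})_{v>j}$, where $0\le x_{vj}\le1$:
$$\text{minimize }k\quad\text{subject to}\quad\sum_jx_{vj}\le k\ \ \text{for all }v,\qquad\sum_v(1-x_{vj})L_{vj}^2\le k\tau^2\ \ \text{for all }j.\tag{4.1}$$
Take the solution of least norm. Obtain $L^\flat$ from $L$ by setting to zero the entries with $x_{vj}<1/2$, and let $\Omega^\flat=L^\flat D^{-1}(L^\flat)^T$. This matrix is positive definite, and its construction uses neither $d$ nor $\epsilon$.

**Theorem 4.3 (Pruned posterior).**

*(a) Under Assumptions 1–4, $\Pi(\|\Omega^\flat-\Omega_0\|\le Cd\tau\mid Y)\xrightarrow{\bar P}1$.*

*(b) If Assumption 3 holds and $p\ge d^3$, then for large $n$ every estimator $\hat\Omega$ satisfies*
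$$\sup_{\Omega_0\in\mathcal U(d)}\bar P\Big(\|\hat\Omega-\Omega_0\|\ge\tfrac1{16}d\sqrt{\log p/n}\Big)\ge\tfrac13.$$

Part (b) adapts the lower bounds of [4, 5] and is included only as a benchmark. It shows that (a) is optimal when $\kappa\asymp\log p$.

**Remark 1.** Here is the idea behind Theorem 4.2. A vertex with many weak parents can be explained more cheaply by a few proxies. A linear calculation suggests that a proxy can serve only $O(d^2)$ vertices, because the matrix of weak coefficients has norm $O(d\tau)$. But selection is nonlinear. Removing the large coordinates from many mutually orthogonal vectors can leave vectors with a common component. In our construction this merges $d^{c}$ signals into one while losing only a constant factor of their energy. The weak parents supply energy $d^{c}\tau^2$, so the step can be repeated of the order of $\log d$ times.

## 5. Proof of Theorems 4.1, 4.2 and 4.3

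We first control each column of $L$. We then prove the upper bound, construct the hub, and analyze the pruning. All statements are for $n$ large enough.

### 5.1. Bounds for individual columns

Let $\zeta=\sqrt{\log p/n}$, so that $\zeta\le C_0^{-1/2}\tau$. For fixed $j$, write $b^A=\Sigma_{AA}^{-1}\Sigma_{Aj}$, $A_0=pa_j(\mathscr D_0)$ and $\beta=b^{A_0}$. The $j$th column of $L_0$ is $e_j-\beta$. Put
$$\mathrm{rss}(b)=(e_j-b)^T\tilde S(e_j-b),\qquad\xi=\tilde S(e_j-\beta).$$
The minimum of $\mathrm{rss}$ over vectors supported on $A$ is $\mathrm{rss}(\hat b^A)=\tilde S_{j|A}$.

Let $E$ be the event that
$$\|\tilde S_{II}-\Sigma_{II}\|\le C\sqrt{|I|}\,\zeta\ \text{ whenever }|I|\le\zeta^{-2},\qquad\max_j\max_{v>j}|\xi_v|\le C\zeta.\tag{5.1}$$
Then $\bar P(E)\to1$. For the first bound, [19, Theorem 4.6.1] gives $\|S_{II}-\Sigma_{II}\|\le C(x+x^2)$ with probability at least $1-2e^{-t}$, where $x=\sqrt{(|I|+t)/n}$. Take $t=3|I|\log p$ and sum over $I$. For the second, $\xi_v$ is, up to $O(1/n)$, the sample covariance of the independent variables $X_v$ and $Z_j$. Bernstein's inequality therefore applies.

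We work on $E$ from now on. Every principal submatrix of $\tilde S$ of order $O(d)$ then has eigenvalues in $[\epsilon/2,2/\epsilon]$. Adding one element to $A$ changes $\det U_{AA}$, $\det\tilde S_{AA}$ and $U_{j|A}$ by bounded factors. Hence (2.2) and the mean value theorem give, for sets $A,A'$ of size $O(d)$,
$$\log\frac{f_j(A)}{f_j(A')}=-n\theta\,(\tilde S_{j|A}-\tilde S_{j|A'})+O(|A\triangle A'|\log n)\quad\text{for some }\theta\in[c,C].\tag{5.2}$$

Let $\Pi_j$ be the posterior law of $pa_j$, given arbitrary values of the other parent sets. By Assumption 2,
$$\frac{\Pi_j(A)}{\Pi_j(A')}\le e^{-\kappa|A\setminus A'|+K\kappa|A'\setminus A|}\,\frac{f_j(A)}{f_j(A')}.\tag{5.3}$$
All bounds on $\Pi_j$ below are uniform in the conditioning, so they also hold marginally.

**Lemma 5.1.** *With $\bar P$-probability tending to one, for every $j$ the law $\Pi_j$ gives mass at least $1-2p^{-7}$ to sets $A$ with*
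$$|A|\le C_1d,\qquad\|\hat b^A-\beta\|\le C_2\sqrt d\,\tau.\tag{5.4}$$

*Proof.* The argument follows the pattern of [7, 15]. Let $f_j^0$ be the true conditional density of the observations of variable $j$, given the variables with larger labels. Each ratio $f_j(A)/f_j^0$ has expectation one, and $\sum_Ae^{-\kappa|A|/2}\le e$. By Markov's inequality, with probability at least $1-e/p$,
$$\sum_j\sum_Ae^{-\kappa|A|/2}f_j(A)/f_j^0\le p^2.$$

The density $f_j^0$ is at most the maximized likelihood $(2\pi eS_{j|A_0})^{-n/2}$. Also $\tilde S_{j|A_0}=S_{j|A_0}+O(1/n)$. Thus (2.2) and Stirling's formula give $f_j(A_0)\ge n^{-Cd}f_j^0$. By (5.3),
$$\Pi_j(|A|>C_1d)\le e^{(K+1)\kappa d}\,n^{Cd}\,p^2\,e^{-C_1\kappa d/2}\le p^{-7}$$
for a large enough $C_1\ge K+1$.

Now let $|A|\le C_1d$ and $u=\hat b^A-\beta$. Then
$$\tilde S_{j|A}-\tilde S_{j|A_0}\ge\mathrm{rss}(\hat b^A)-\mathrm{rss}(\beta)=u^T\tilde Su-2\xi^Tu\ge\tfrac\epsilon2\|u\|^2-C\sqrt d\,\zeta\|u\|.\tag{5.5}$$
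If $\|u\|>C_2\sqrt d\,\tau$ with $C_2$ large, (5.2) gives $f_j(A)/f_j(A_0)\le e^{-cC_2^2d\kappa}$. The prior factors in (5.3), with $A'=A_0$, sum to at most $2^de^{1+K\kappa d}$. So these sets have total mass at most $p^{-7}$. $\square$

Given any DAG with at most $C_1d$ parents per vertex, normal and gamma tail bounds applied to (2.1) show that, with posterior probability at least $1-1/p$,
$$|L_{vj}+\hat b_v^{pa_j}|\le C\zeta,\qquad|D_{jj}-\tilde S_{j|pa_j}|\le C\zeta\qquad\text{for all }j\text{ and }v>j.\tag{5.6}$$
Under (5.4), the identity in (5.5) and the bound (5.1) give $|\tilde S_{j|A}-(D_0)_{jj}|\le C(d\tau^2+\sqrt d\,\zeta)$. Therefore, with posterior probability tending to one,
$$\max_j\|(L-L_0)e_j\|\le C\sqrt d\,\tau,\qquad\|D-D_0\|\le C\sqrt d\,\tau.\tag{5.7}$$

If a matrix $\Delta$ has at most $h$ nonzero entries in each row, the Cauchy–Schwarz inequality gives $\|\Delta x\|^2\le h\sum_jx_j^2\|\Delta e_j\|^2$. Moreover $\|L_0\|\le1/\epsilon$ and $\epsilon\le(D_0)_{jj}\le1/\epsilon$. So if (5.7) holds and $L-L_0$ has at most $h\ge1$ nonzero entries in each row, then
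$$\|\Omega-\Omega_0\|\le C\big(\sqrt{hd}\,\tau+hd\tau^2\big).\tag{5.8}$$

### 5.2. The upper bound

By (5.8) it suffices to bound the number of children. We show that false parents are close to their children. Distances refer to the moral graph of $\mathscr D_0$, whose degrees are at most $2d^2$. Let $\rho=1-\epsilon^2$. The next lemma is a version of the decay estimate of Demko, Moss and Smith [8].

**Lemma 5.2.** *If $F,G\subseteq I$ are at distance at least $i$, then $\|(\Sigma_{II}^{-1})_{FG}\|\le C\rho^i$.*

*Proof.* Let $J$ be the complement of $I$, and write $\Omega$ for $\Omega_0$. Then
$$\Sigma_{II}^{-1}=\Omega_{II}-\epsilon\sum_{k\ge0}\Omega_{IJ}(\mathrm{Id}-\epsilon\Omega_{JJ})^k\Omega_{JI}.$$
The $k$th summand has norm at most $\epsilon^{-2}\rho^k$, and its entries vanish at distances greater than $k+2$. $\square$

**Lemma 5.3.** *There is $R\le C\log d$ such that, with $\bar P$-probability tending to one, every $\Pi_j$ gives mass at least $1-p^{-6}$ to sets lying within distance $R$ of $j$.*

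*Proof.* Let $\eta<1$ be a small constant, and let $R$ be the least integer with $C_1d^{3/2}\rho^R\le\eta$. Suppose that $A$ satisfies (5.4) and has an element at distance greater than $R$ from $j$.

Let $n_t$ count the elements of $A$ at distance greater than $t$ from $j$. Choose $t\in\{0,\dots,R\}$ to maximize $n_t\rho^{-t}$. Since $n_R\ge1$, we have $n_t\ge1$ and
$$\rho^t\le n_t\rho^R\le\eta/\sqrt d,\qquad n_s\le\rho^{s-t}n_t\quad(0\le s\le t).$$
In particular $t\ge1$. Let $F$ consist of the $n_t$ elements of $A$ beyond distance $t$. It is disjoint from $A_0$.

Put $I=A\cup A_0$, $u=\hat b^A-\beta$ and $g=\Sigma_{II}u$. Then $\|g\|\le C\sqrt d\,\tau$. For $v\in A$ the normal equations say that $(\tilde Su)_v=\xi_v$. Since $\|u\|_1\le Cd\tau\to0$, (5.1) gives
$$|g_v|\le C\zeta(1+\|u\|_1)\le C\zeta\qquad(v\in A).$$

Split $I$ into $A_0\setminus A$, the set $F$, and the shells $\{v\in A:\operatorname{dist}(v,j)=s\}$ for $1\le s\le t$. Shell $s$ has at most $n_{s-1}$ elements and is at distance at least $t+1-s$ from $F$. Applying Lemma 5.2 to $u=\Sigma_{II}^{-1}g$ gives
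$$\|u_F\|\le C\rho^t\sqrt d\,\tau+C\zeta\sqrt{n_t}\Big(1+\sum_{s=1}^t\rho^{(t+1-s)/2}\Big)\le C(\eta+C_0^{-1/2})\,\tau\sqrt{|F|}.$$

On $F$ we have $\hat b^A=u$. Setting these coordinates to zero shows that $\tilde S_{j|A\setminus F}-\tilde S_{j|A}\le(2/\epsilon)\|u_F\|^2$. For small $\eta$ and large $C_0$, (5.2) and (5.3) now yield
$$\Pi_j(A)\le e^{-\kappa|F|/2}\,\Pi_j(A\setminus F).$$
The pair $(A\setminus F,F)$ determines $A$. Hence the total mass of these sets $A$ is at most $\sum_{F\ne\emptyset}e^{-\kappa|F|/2}\le2pe^{-\kappa/2}$. Lemma 5.1 handles the remaining sets. $\square$

*Proof of Theorem 4.1.* By Lemma 5.3, with posterior probability tending to one every vertex has at most $(2d^2)^{R+1}\le d^{C\log d}$ children. Apply (5.8). $\square$

### 5.3. The lower bound

We first give a population condition under which the posterior selects a prescribed parent set, whether or not it is the true one.

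**Lemma 5.4.** *There are constants $c_1$ and $C_3$ with the following property. For each $j$ in some collection, let $H=H_j\subseteq\{j+1,\dots,p\}$ be a nonrandom set with $|H|\le d$ such that*
$$|b_v^H|\ge C_3\tau\quad(v\in H),\qquad|\Sigma_{vj|H}|\le c_1\tau\quad(v>j,\ v\notin H).$$
*Then, with $\bar P$-probability tending to one, $\Pi_j(H)\ge1-p^{-6}$ and $\|\hat b^H-b^H\|_\infty\le C\zeta$ for all these $j$.*

*Proof.* For a fixed set $J$ with $|J|\le d$, the $2\times2$ matrix $(nS_{ii'|J})_{i,i'\in\{v,j\}}$ is Wishart with $n-|J|$ degrees of freedom and scale $(\Sigma_{ii'|J})$. Since $d/n\le\zeta$, each $S_{ii'|J}$ is within $C\zeta$ of $\Sigma_{ii'|J}$ with probability at least $1-p^{-3}$. Replacing $S$ by $\tilde S$ changes these entries by $O(1/n)$.

Apply this with $J=H\setminus\{v\}$ to the at most $p^2$ pairs $(j,v)$. For $v\in H$ we have $\hat b^H_v=\tilde S_{vj|J}/\tilde S_{v|J}$, which proves the last assertion. For large $C_0$ we also obtain $|\hat b^H_v|\ge C_3\tau/2$ on $H$, and $|\tilde S_{vj|H}|\le2c_1\tau$ off $H$.

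Let $|A|\le C_1d$ and $u=\hat b^A-\hat b^H$. Expand $\mathrm{rss}$ about $\hat b^H$, use $u^T\tilde Su\ge\epsilon\|u\|^2/2$, and minimize over each coordinate in $A$. This gives
$$\tilde S_{j|A}-\tilde S_{j|H}=u^T\tilde Su-2\sum_{v\in A\setminus H}\tilde S_{vj|H}\,u_v\ \ge\ \frac\epsilon2\sum_{v\in H\setminus A}(\hat b_v^H)^2-\frac2\epsilon\sum_{v\in A\setminus H}\tilde S_{vj|H}^2.$$
For small $c_1$ and large $C_3$, (5.2) and (5.3) imply $\Pi_j(A)\le e^{-\kappa|A\triangle H|/2}\Pi_j(H)$. The sum over $A\ne H$ is at most $2pe^{-\kappa/2}$. Lemma 5.1 handles larger sets. $\square$

The following construction is the heart of the paper.

**Lemma 5.5.** *Given $\epsilon\in(0,1)$ and $\Lambda\ge1$, there are $c$ and $d_0$ with the following property. Let $d_0\le d\le p$ and $0<\mu\le c/d$. Then there exist $\Omega_0\in\mathcal U(d)$, an integer $N\ge\min\{d^{c\log d},p/d\}$, a vertex $v_*$, and sets $H_1,\dots,H_N\subseteq\{N+1,\dots,p\}$ of size at most $d$, such that for every $j\le N$:*

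1. *$j$ has no children in $\mathscr D_0$, and $v_*\in H_j\setminus pa_j(\mathscr D_0)$;*
2. *$b_v^{H_j}\le-\Lambda\mu$ for $v\in H_j$;*
3. *$|\Sigma_{vj|H_j}|\le\mu$ for $v\notin H_j\cup\{j\}$.*

*Proof.* **Step 1: a tree of blocks.** Fix a prime $Q\ge\max(5,2\Lambda)$ and a power $M=Q^s\ge16$, where $s$ is a large constant. Let $\ell$ be the largest integer with $Q^{4\ell}\le d$, and put $k=Q^{\ell-1}$. Let $r$ be the largest integer such that $r\le\ell/s$ and $3\sqrt d\,k^r\le p$. For large $d$ we have $r\ge1$.

Put $N=k^r$. If $r=\lfloor\ell/s\rfloor$, then $N\ge d^{c\log d}$. Otherwise $N>p/(3\sqrt d\,k)\ge p/d$.

Take a complete $k$-ary tree of depth $r$. Replace each node at depth $t$ by a *block* of $m_t=Q^\ell M^t\le\sqrt d$ vertices, identified with the vector space $\mathbb F_Q^{\ell+st}$. On each non-leaf block choose pairwise linearly independent linear forms $\lambda_1,\dots,\lambda_k$, and define
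$$\chi_i(v)=1-Q\,\mathbf 1\{\lambda_i(v)=0\}.$$
Any two of these forms are jointly uniformly distributed. Hence the vectors $\mathbf 1,\chi_1,\dots,\chi_k$ are orthogonal, and $\|\chi_i\|^2=(Q-1)m_t$. Let $v_*$ be the origin of the root block.

**Step 2: the weights.** Put $\gamma=1-1/Q$ and $\phi_0=0$. Given $\phi_t\in[0,1/8]$, choose $\omega_t\in[1/2,2]$ and $\phi_{t+1}$ so that
$$\gamma\omega_t(1-\omega_t/M)=1-\phi_t,\qquad\phi_{t+1}=\gamma\omega_t/M.\tag{5.9}$$
This is possible because the left side of the first equation is below $1/2$ at $\omega_t=1/2$ and above $1$ at $\omega_t=2$. Again $\phi_{t+1}\in[0,1/8]$.

All innovations are standard normal, and the vertices of the root block have no parents. If $V$ is a block at depth $t$ and $u$ belongs to its $i$th child block, set
$$X_u=\frac{\omega_t}{m_{t+1}}\sum_{v\in V}\chi_i(v)X_v+Z_u.$$
To each of the $N$ leaf blocks $W$ attach one *response*
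$$X_j=\mu(\gamma-\phi_r)\sum_{u\in W}X_u+Z_j.$$
This uses at most $3\sqrt d\,k^r\le p$ vertices, and the others are isolated. Label the responses $1,\dots,N$, and label the remaining vertices compatibly with the edges.

Every vertex has at most $m_r$ parents and at most $km_r\le d$ children. The weight matrix $B$ of the tree is a sum of rank-one matrices $\omega_t\mathbf 1\chi_i^T/m_{t+1}$, whose left vectors are orthogonal and whose right vectors are orthogonal. Thus $\|B\|\le2\sqrt{Q/M}$. The matrix of response weights has norm at most $\mu\sqrt{m_r}$. Hence $\Omega_0\in\mathcal U(d)$ when $s$ is large and $c$ is small.

**Step 3: the false parents.** Fix a response $j$, and let $V_0,\dots,V_r$ be the blocks on the path from the root to its leaf. For $t<r$, let $\chi$ denote the vector on $V_t$ associated with the child $V_{t+1}$. Let $H^t\subset V_t$ be the hyperplane on which $\chi=1-Q$, and put
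$$H_j=H^0\cup\dots\cup H^{r-1}.$$
Then $|H_j|\le d$. Every hyperplane contains the origin, so assertion 1 holds.

Define a vector $g$ on the tree by
$$g=\gamma+\chi/Q\ \text{ on }V_t\ (t<r),\qquad g=\gamma\ \text{ on }V_r,\qquad g=0\ \text{ elsewhere}.$$
For $t<r$, this means that $g=0$ on $H^t$ and $g=1$ on $V_t\setminus H^t$.

By orthogonality, $Bg$ vanishes off the path. On $V_{t+1}$ it equals $\omega_t\|\chi\|^2/(Qm_{t+1})=\phi_{t+1}$. Hence $z=(I-B)g$ equals $g-\phi_t$ on $V_t$ and vanishes off the path. The average of $z$ over $V_{t+1}$ is $\gamma-\phi_{t+1}=\gamma(1-\omega_t/M)$. By (5.9), $B^Tz=(1-\phi_t)\chi$ on $V_t$ for $t<r$, and $B^Tz$ vanishes elsewhere. Therefore $y=(I-B)^T(I-B)g$ is given by
$$y=Q-1-Q\phi_t\ge Q/2\ \text{ on }H^t,\qquad y=\gamma-\phi_r\ \text{ on }V_r,\qquad y=0\ \text{ elsewhere}.$$

The matrix $(I-B)^T(I-B)$ is the inverse covariance matrix of the tree variables. Consequently the variable
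$$X_j+\mu\sum_{v\in H_j}y_vX_v=\mu\,y^TX+Z_j$$
has covariance $\mu g_v$ with each tree variable $X_v$. Since $g$ vanishes on $H_j$, this variable is the residual of $X_j$ on $X_{H_j}$. Thus $b_v^{H_j}=-\mu y_v$ on $H_j$, which gives assertion 2.

For the other tree vertices, $\Sigma_{vj|H_j}=\mu g_v\in[0,\mu]$. The residual is uncorrelated with the other responses, because $g$ vanishes on their leaf blocks. It is also uncorrelated with the isolated variables. This gives assertion 3. $\square$

*Proof of Theorem 4.2.* Apply Lemma 5.5 with $\mu=c_1\tau$ and $\Lambda=C_3/c_1$. By Lemma 5.4, with $\bar P$-probability tending to one, the event
$$\mathcal H=\{pa_j=H_j\text{ for all }j\le N\}$$
has posterior probability at least $1-p^{-5}$. The mode also lies in $\mathcal H$, since $\Pi_j(H_j)>1/2$ under every conditioning.

On $\mathcal H$ the vertex $v_*$ has $N$ false children, and the responses have no children. So for $j\le N$ we have $\Omega_{v_*j}=L_{v_*j}/D_{jj}$, while $(\Omega_0)_{v_*j}=0$. Under (5.6), $\Omega_{v_*j}\ge c\tau$. Hence row $v_*$ of $\Omega-\Omega_0$ has norm at least $c\sqrt N\,\tau$.

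For the posterior mean, (2.1) gives
$$\mathrm E(\Omega_{v_*j}\mid\mathscr D,Y)=-\frac{(n+a)\,\hat b_{v_*}^{H_j}}{n\tilde S_{j|H_j}}\ge c\tau\qquad(\mathscr D\in\mathcal H).$$
For every $\mathscr D$, it also gives $\mathrm E\{\operatorname{tr}(n\tilde S\Omega)\mid\mathscr D,Y\}=\sum_j(n+a+|pa_j|)$. Since $n\tilde S\succeq\delta_1I$, we get $\mathrm E(|\Omega_{v_*j}|\mid\mathscr D,Y)\le Cp^2$. The complement of $\mathcal H$ therefore contributes $O(p^{-3})=o(\tau)$ to each of these entries. $\square$

### 5.4. The pruned posterior

*Proof of Theorem 4.3.* (a) Suppose that (5.7) holds. The indicator of the true edges is then feasible for (4.1) with $k=Cd$, so the optimal $k$ is at most $Cd$. Each row of $L^\flat$ has at most $2k$ nonzero off-diagonal entries, and
$$\|(L-L^\flat)e_j\|^2\le2\sum_v(1-x_{vj})L_{vj}^2\le2k\tau^2.$$
So $L^\flat$ satisfies (5.7) with a larger constant, and (5.8) applies with $h=2k+d$.

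(b) Take $d$ groups of $J=\lfloor p/(2d)\rfloor$ independent standard normal *roots*, and $p'=\lfloor Jd/2\rfloor$ *sinks*. Sink $j$ has a parent set $A_j$ containing one root from each group. With $t=\zeta/4$, let
$$X_j=\sigma_jt\sum_{v\in A_j}X_v+\sqrt{1-dt^2}\,Z_j,\qquad Z_j\sim N(0,1).$$
Choose the signs $\sigma_j$ uniformly at random. Independently, choose $(A_j)$ uniformly subject to every root having at most $d$ children. The weight matrix has norm at most $dt\to0$, so $\Omega_0\in\mathcal U(d)$.

Condition on the signs and parents of all sinks other than $j$. At least $J/2$ roots in each group remain available, and $A_j$ selects among them uniformly and independently. For either value of $\sigma_j$, compare the resulting mixture with the law in which $X_j$ is an independent standard normal variable. A Gaussian integral shows that one plus the chi-square divergence equals
$$\mathrm E\,(1-t^2|A_j\cap A_j'|)^{-n}\le\Big(1+\frac2Je^{2nt^2}\Big)^d\le\exp(8d^2p^{-7/8})\to1,$$
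where $A_j'$ is an independent copy of $A_j$. So every guess of $\sigma_j$ is wrong with probability at least $1/2-o(1)$. It follows that, with probability at least $1/3$, at least $p'/5$ of the guesses are wrong.

Let $\mathbf 1$ be the indicator of the roots. Then $(\Omega_0\mathbf 1)_j=-\sigma_jdt/(1-dt^2)$. Guess $\sigma_j$ by the sign of $-(\hat\Omega\mathbf 1)_j$. On the event above,
$$\|\hat\Omega-\Omega_0\|\ge dt\sqrt{p'/(5Jd)}\ge dt/4.\qquad\square$$

## 6. Results for degree-restricted priors

It is common to exclude large graphs from the support of the prior, for example by bounding both in-degrees and out-degrees [21]. Such a bound rules out the hub of Theorem 4.2. Let $\Pi^h$ be the posterior obtained when $\pi$ is conditioned on the set $\mathcal G_h$ of DAGs with at most $h$ parents and $h$ children at every vertex. For $h\ge d$ this set contains the true DAG.

**Theorem 6.1 (Inconsistency under a correct degree bound).** *There are constants $c$ and $d_0$ with the following property. Let Assumptions 2–4 hold with $p\ge n^2$ and $d_0\le d\le h\le Kd$. Then there are $\Omega_0\in\mathcal U(d)$ such that*
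$$\Pi^h(\|\Omega-\Omega_0\|\ge c\mid Y)\xrightarrow{\bar P}1.$$

Here $d$ may be fixed, in which case the unrestricted posterior converges at rate $\tau$ by Theorem 4.1. The proof shows that false children use up the available edges of a vertex and displace true children with larger coefficients. The displaced vertices then look for proxies of their own, and the process repeats at a larger scale.

*Proof.* We work on $E$.

**Step 1: stable graphs.** Call $\mathscr D\in\mathcal G_h$ *stable* if no DAG in $\mathcal G_h$ differing from it in at most three edges has posterior probability more than $p^7$ times as large. Each DAG has at most $p^6$ such neighbors, so the unstable DAGs have total mass at most $1/p$.

Call $\hat b_v^{pa_j}$ the *coefficient* of the edge $v\to j$. For $v\notin A$ and $x=\hat b_v^{A\cup v}=\tilde S_{vj|A}/\tilde S_{v|A}$, we have $\tilde S_{j|A}-\tilde S_{j|A\cup v}=x^2\tilde S_{v|A}$. By (5.2), when $|A|\le h$,
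$$cnx^2-C\log n\le\log\frac{f_j(A\cup v)}{f_j(A)}\le Cnx^2+C\log n.$$
This has two consequences for a stable DAG.

(i) Every coefficient has modulus at least $c_2\tau$. Otherwise deleting the edge would violate stability.

(ii) Suppose that $v\to j'$ has coefficient $x$, and that $j<v$ is not a child of $v$. Then, with $A=pa_j$,
$$|\tilde S_{vj|A}|\le C\big(|x|+\tau+\|\hat b^{A\cup v}\|/\sqrt h\big).\tag{6.1}$$
To see this, replace $v\to j'$ by $v\to j$. If $|A|=h$, also delete the member of $A$ whose entry in $\hat b^{A\cup v}$ is smallest in modulus. The new DAG lies in $\mathcal G_h$, and the log posterior has increased by at least
$$cn\tilde S_{vj|A}^2-Cnx^2-Cn\|\hat b^{A\cup v}\|^2/h-K\kappa-C\log n.$$
By stability this is at most $7\log p$, which gives (6.1).

**Step 2: the model.** Let $k=\lceil3K\rceil$ and $m=\lfloor d/(2k)\rfloor$. Fix $0<w\le1/(120\sqrt k)$ with $(1\pm2w)^2\in[\epsilon,1/\epsilon]$. Define
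$$\mu_s=\min\{c_2\tau d^{s/3}/10,\ w/d\},$$
and let $s_*$ be the first index with $\mu_{s_*}=w/d$. Since $d\tau\to0$, we have $\mu_0=c_2\tau/10$.

Take a complete $km$-ary tree of height $s_*+1$, with leaves at height $0$. Direct its edges away from the root and give them weight $w/\sqrt{km}$. Divide the children of each non-leaf vertex into $k$ blocks of size $m$. To each block $W$ at height $s$ attach $\lfloor d/2\rfloor$ responses
$$X_j=\mu_s\sum_{u\in W}X_u+Z_j.$$
All innovations are standard normal. The model uses at most $Cd^{s_*+1}\le C\tau^{-3}\le p$ vertices, and the others are isolated. Responses receive smaller labels than tree vertices. The very smallest labels go to the set $J$ of responses of one block $W_*$ at height $s_*$.

Every vertex has at most $d$ parents and $d$ children. The tree weights and the response weights each form a matrix of norm at most $w$. Hence $\Omega_0\in\mathcal U(d)$ and $\|\Sigma-I\|\le5w$.

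Consider a response $j$ of a block $W$ with weight $\mu$, so that $\beta=\mu\mathbf 1_W$. Let $v$ be the parent of $W$. For $|A|\le h+1$, (5.1) shows that $\hat b^A$ and, if $v\notin A$, $\tilde S_{vj|A}$ are within $C\sqrt d\,\zeta$ of their population values. For large $C_0$ this error is at most $w\sqrt m\,\mu/(8\sqrt k)$. Since $b^A-\beta_A=\Sigma_{AA}^{-1}\Sigma_{A,W\setminus A}\,\beta_{W\setminus A}$, it follows that
$$\|b^A-\beta_A\|\le6w\sqrt m\,\mu,\qquad\|\hat b^A-\beta_A\|\le7w\sqrt m\,\mu.\tag{6.2}$$

Now suppose that $v\notin A$ and $|A\cap W|\le m/2$. We have $\Sigma_{vu}\ge w/\sqrt{km}$ for $u\in W$, and $\|\Sigma_{vA}\|\le5w$. Hence
$$\Sigma_{vj|A}=\mu\sum_{u\in W\setminus A}\Sigma_{vu}-\Sigma_{vA}(b^A-\beta_A)\ge\Big(\frac1{2\sqrt k}-30w\Big)w\sqrt m\,\mu,$$
and therefore
$$\tilde S_{vj|A}\ge\frac{w\sqrt m\,\mu}{8\sqrt k}.\tag{6.3}$$

**Step 3: amplification.** We claim that in a stable DAG, every edge leaving a tree vertex of height $s\le s_*$ has a coefficient of modulus at least $10\mu_s$. For $s=0$ this is (i).

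Assume the claim at height $s$. If $j$ is a response of a block $W$ at that height, each $u\in pa_j\cap W$ has $|\hat b^{pa_j}_u-\beta_u|\ge9\mu_s$. By (6.2),
$$|pa_j\cap W|\le w^2m.\tag{6.4}$$

Let $v$ have height $s+1$, and let $x$ be the coefficient of an edge leaving $v$. The blocks below $v$ have $k\lfloor d/2\rfloor>h$ responses in total, so one of them, say $j$, is not a child of $v$. By (6.4), inequality (6.3) applies to $A=pa_j$. Also $\|\hat b^{A\cup v}\|\le2\sqrt m\,\mu_s$ by (6.2), and $\tau\le C\mu_s$. Thus (6.1) gives
$$|x|\ge(c\sqrt d-C)\mu_s\ge10d^{1/3}\mu_s\ge10\mu_{s+1}$$
for $d\ge d_0$. This proves the claim.

**Step 4: the error.** Let $\mathscr D$ be stable and suppose that (5.6) holds. Put $\mu=w/d$ and $\sigma=\mu\sqrt{m|J|}$, so that $c\le\sigma\le w$. By (6.2) and (5.6), for $j\in J$ and $A=pa_j$,
$$\|L_{Aj}+\beta_A\|\le8w\sqrt m\,\mu.$$
Together with (6.4) this gives $|\sum_{u\in W_*}L_{uj}|\le9wm\mu$. Since $\beta$ vanishes on $J$, it also gives $\|L_{JJ}\|\le1+8w\sigma\le2$. Moreover $D_{jj}\ge1/2$ for $j\in J$.

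The set $J$ carries the smallest labels, so $\Omega_{W_*J}=L_{W_*J}D_{JJ}^{-1}L_{JJ}^T$. For the unit vectors $x=\mathbf 1_{W_*}/\sqrt m$ and $y=\mathbf 1_J/\sqrt{|J|}$, we obtain
$$|x^T\Omega y|\le36w\sigma\le\sigma/2,\qquad x^T\Omega_0y=-\sigma.$$
Hence $\|\Omega-\Omega_0\|\ge\sigma/2$. $\square$

## 7. Discussion: Comparison with existing results

### 7.1. Comparison: Convergence rates for $\Omega$

Earlier spectral norm results for Wishart-type and Cholesky priors with $p\gg n$ control the rows of the error through the location of its nonzero entries. The graph is given in [1, 20]. The Cholesky factor is bandable in [14], a setting whose minimax theory is developed in [16]. The graph is recovered under a beta-min condition in [6, 15]. The Frobenius norm rate of [2] needs none of these assumptions, but tends to zero only when $p\log p=o(n)$.

Theorems 4.1 and 4.2 treat an unknown graph with arbitrary edge strengths. They show that the beta-min condition in [6] cannot be removed at the price of any power of $d$.

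### 7.2. Comparison: Losses other than the likelihood loss

Hoffmann, Rousseau and Schmidt-Hieber [10] showed that the usual testing arguments for posterior convergence can be inadequate for losses which do not match the likelihood. They also showed that spike and slab priors nevertheless attain the optimal supremum norm rate in the white noise model. In our setting the posterior itself fails, even though every column of $L$ is estimated at the regression rate (5.7).

The repair is a post-processed posterior in the sense of [13]. Rounding a linear program at $1/2$ is the classical device for vertex cover [9].

### 7.3. Scope of the results

Theorems 4.2 and 6.1 are worst-case statements. The constants $d_0$ produced by the proofs are large, and we make no claim about typical graphs of small degree. The constants in the exponents of Theorems 4.1 and 4.2 are not matched. Our results cover priors whose edge costs are of one common order, and their restrictions to degree $O(d)$. They do not decide whether some other prior attains the minimax rate without post-processing.

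## References

[1] S. Banerjee and S. Ghosal. Posterior convergence rates for estimating large precision matrices using graphical models. *Electron. J. Stat.* 8:2111–2137, 2014.

[2] S. Banerjee and S. Ghosal. Bayesian structure learning in graphical models. *J. Multivariate Anal.* 136:147–162, 2015.

[3] E. Ben-David, T. Li, H. Massam and B. Rajaratnam. High dimensional Bayesian inference for Gaussian directed acyclic graph models. arXiv:1109.4371.

[4] T. T. Cai, W. Liu and H. H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44:455–488, 2016.

[5] T. T. Cai and H. H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40:2389–2420, 2012.

[6] X. Cao, K. Khare and M. Ghosh. Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Ann. Statist.* 47:319–348, 2019. arXiv:1611.01205.

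[7] I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. *Ann. Statist.* 43:1986–2018, 2015.

[8] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43:491–499, 1984.

[9] D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.* 11:555–556, 1982.

[10] M. Hoffmann, J. Rousseau and J. Schmidt-Hieber. On adaptive posterior concentration rates. *Ann. Statist.* 43:2259–2295, 2015.

[11] J. Huang, N. Liu, M. Pourahmadi and L. Liu. Covariance matrix selection and estimation via penalised normal likelihood. *Biometrika* 93:85–98, 2006.

[12] K. Khare, S. Oh, S. Rahman and B. Rajaratnam. A convex framework for high-dimensional sparse Cholesky based covariance estimation. arXiv:1610.02436.

[13] Kwangmin Lee and J. Lee. Post-processed posteriors for sparse covariances. *J. Econometrics* 236, 2023.

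[14] Kyoungjae Lee and J. Lee. Estimating large precision matrices via modified Cholesky decomposition. *Statist. Sinica* 31:173–196, 2021.

[15] Kyoungjae Lee, J. Lee and L. Lin. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. *Ann. Statist.* 47:3413–3437, 2019.

[16] Y. Liu and Z. Ren. Minimax estimation of large precision matrices with bandable Cholesky factor. *Ann. Statist.* 48:2428–2454, 2020.

[17] S. Nazari and M. Arashi. Nonparanormal Bayesian learning of directed acyclic graphs under gamma and inverse-gamma innovation priors: closed-form scores and informed sampling. arXiv:2609.13008.

[18] A. Shojaie and G. Michailidis. Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. *Biometrika* 97:519–538, 2010.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

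[20] R. Xiang, K. Khare and M. Ghosh. High dimensional posterior convergence rates for decomposable graphical models. *Electron. J. Stat.* 9:2828–2854, 2015.

[21] Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51:1058–1085, 2023.
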